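# On the Error Tolerance of the Implicit Self-paced Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the subproblems of self-paced learning (SPL) are solved with summable errors, every cluster point of the iterates is critical for the implicit objective. We ask whether the errors really have to be summable. We prove that this can be necessary already for ridge regression. For every $r\ge2$ there is a self-paced ridge regression with $r+2$ features and a $C^r$ implicit objective for which a non-increasing vanishing error schedule guarantees critical cluster points if and only if it is summable. The proof rests on a Whitney-type example of a new kind: a finite sum of $C^r$ ridge functions that is not constant on a connected set of critical points. For general convex $C^r$ models we find the exact threshold. Vanishing errors always suffice in dimension at most $r$, and summability can be necessary in every larger dimension.

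## 1 Introduction

Self-paced learning (SPL) trains a model by alternating two steps. It gives each sample a weight that decreases with its current loss, and then it refits the model to the weighted data [1, 2]. The rule that turns losses into weights is determined by a self-paced regularizer (SP-regularizer), which the user is free to design.

Meng, Zhao and Jiang [3] showed that this alternative optimization strategy (AOS) is a majorization minimization (MM) algorithm for a robust, non-convex implicit objective. Ma, Liu and Meng [4] then showed that its cluster points are critical for that objective. Their result allows the $k$-th refit to be $\epsilon_k$-suboptimal, provided that $\sum_k\epsilon_k<\infty$.

This condition excludes a schedule as natural as $\epsilon_k=1/k$, and one may suspect that $\epsilon_k\to0$ is enough. The known obstructions for other descent methods come from Whitney's function, which is non-constant on a fractal arc of critical points. An implicit objective, however, has a rigid form. In ridge regression everything is quadratic except one monotone function of one variable, and it is not clear that such an objective can contain a Whitney arc.

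In this paper we prove that it can, and that summability is then exactly the right condition. A single ridge regression problem admits non-critical cluster points under every non-increasing, non-summable schedule, including $\epsilon_k=1/(k\log(k+1))$. We also determine, for each order of smoothness, the dimensions in which this can happen for convex models.

Section 2 recalls the setting and earlier work, and Section 3 gives the results. The longer proofs are in the appendices.

## 2 Related work

### 2.1 The SPL objective

Given losses $l_1,\dots,l_N$ and a penalty $\phi$ on $\mathbb R^D$, the self-paced objective is
$$E(w,v;\lambda)=\phi(w)+\sum_{i=1}^N\big(v_il_i(w)+f_\lambda(v_i)\big),\qquad v\in[0,1]^N.$$
An **SP-regularizer** [2, 4] is a family of convex functions $f_\lambda$ whose weight function
$$v^*_\lambda(l)=\arg\min_{v\in[0,1]}\{vl+f_\lambda(v)\}$$
is non-increasing in $l$ and non-decreasing in $\lambda$, tends to $1$ as $l\to0$, and tends to $0$ as $l\to\infty$ or $\lambda\to0$. The **exponential regularizer** $\lambda v(\log v-1)$ has weight function $e^{-l/\lambda}$.

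One can also start from the weights, as in [5]. Let $v^*$ be continuous, strictly decreasing and integrable on $[0,\infty)$, with $v^*(0)=1$. Then
$$f_\lambda(v)=\lambda\int_v^1(v^*)^{-1}(u)\,du\tag{1}$$
is an SP-regularizer with $v_\lambda^*(l)=v^*(l/\lambda)$.

We fix $\lambda=1$ and omit it. Following [4], we assume that $\phi$ is proper, lower semi-continuous (lsc) and coercive, that the $l_i$ are non-negative and $C^1$, and that $v^*$ is continuous. **Squared losses** are $l_i(w)=(x_i\cdot w-y_i)^2$. **Ridge regression** means squared losses with $\phi(w)=|w|^2$.

### 2.2 The implicit objective and inexact AOS

Put $F(l)=\int_0^lv^*$. The implicit objective and its surrogate at $w^*$ are
$$G(w)=\phi(w)+\sum_iF(l_i(w)),$$
$$U(w|w^*)=\phi(w)+\sum_i\Big(F(l_i(w^*))+v^*(l_i(w^*))\,[l_i(w)-l_i(w^*)]\Big).$$
Since $F$ is concave, $G\le U(\cdot|w^*)$, with equality at $w^*$. A point $w$ is **critical** if $0\in\partial G(w)$, where $\partial$ is the subdifferential of [6].

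Write $\Delta(w|w^*)=U(w|w^*)-\min U(\cdot|w^*)$. A **tolerance** is a non-negative sequence $\epsilon_k\to0$. A **run** with this tolerance is a sequence $\{w^k\}$ such that
$$\Delta(w^k|w^{k-1})\le\epsilon_k\qquad(k\ge1).$$
This is the condition $E(w^k,v^k)\le\min E(\cdot,v^k)+\epsilon_k$ of [4], where $v_i^k=v^*(l_i(w^{k-1}))$. We call the tolerance **safe** for a given problem if every cluster point of every run is critical. Theorem 3 of [4] says that summable tolerances are safe.

### 2.3 Non-summable errors

Perturbed descent methods tolerate vanishing errors when the critical values of the objective have empty interior. See Benaïm [7] for stochastic approximation and Fort and Moulines [8] for EM. There are quantitative versions for very smooth objectives [9] and for semialgebraic ones [10]. Non-summable errors have also been studied recently for monotone inclusions [11].

The negative results descend from Whitney's example [12]. Hurley [13] showed that a gradient flow can have non-critical chain recurrent points. Ríos-Zertuche [14] constructed a Lipschitz function on the plane, together with one subgradient sequence that has non-critical cluster points. We borrow from these works the idea of a loop that climbs a critical arc and returns along a descending one. Their objectives are arbitrary functions built for the purpose. Here the loop has to arise from a regression problem, and it has to be usable with errors whose sum diverges arbitrarily slowly.

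## 3 The main results

We first isolate the geometry that makes summability necessary.

**Definition.** Let $R$ be $C^1$ and let $\Omega$ be compact and convex. We say that $R$ has a **circuit** in $\Omega$ with ends $A,B$ if the following two conditions hold.

(i) There are a dense set $\mathcal T\subset[0,1]$ containing $0$ and $1$, critical points $\gamma(t)\in\Omega$ for $t\in\mathcal T$, and a constant $K$, with $\gamma(0)=A$, $\gamma(1)=B$ and the following property. For all $t<t'$ in $\mathcal T$ and $0<\delta\le1$, the points $\gamma(t)$ and $\gamma(t')$ are joined in $\Omega\cap\{|\nabla R|\le\delta\}$ by a path of length at most $K\big(1+(t'-t)/\delta\big)$.

(ii) On the segment $[A,B]$ the gradient $\nabla R$ is a non-negative multiple of $B-A$, and $R(B)>R(A)$.

By (i), $A$ and $B$ lie in one component of $\Omega\cap\{|\nabla R|\le\delta\}$ for every $\delta$. These components form a decreasing family of compact connected sets. Their intersection is therefore a connected set of critical points on which $R$ is not constant.

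When $U(\cdot|w)$ is strongly convex, we write $\mathcal M(w)$ for its minimizer, which is the exact AOS step.

**Theorem 1.** *Suppose that the losses are squared and that $\phi$ is strongly convex with locally Lipschitz gradient. Suppose that $G$ has a circuit in $\Omega$ with ends $A,B$, and that $\mathcal M(w)\in[A,w]$ for all $w\in[A,B]$. Then every non-increasing, non-summable tolerance admits a run that has a non-critical cluster point and along which $G(w^k)$ does not converge. If $A$ and $B$ are joined in $\Omega$ by a $\frac12$-Hölder curve of critical points, this holds for every non-summable tolerance.*

*Proof.* See Appendix A. ∎

The implicit objective of a ridge regression is a finite sum of **ridge functions** $g(a\cdot w)$. The main step is to find a circuit in this class.

**Theorem 2.** *For all integers $r\ge2$ and $D\ge r+2$, there are vectors $a_1,\dots,a_n\in\mathbb R^D$ and functions $g_1,\dots,g_n\in C^r(\mathbb R)$ such that $R(w)=\sum_ig_i(a_i\cdot w)$ has a circuit. In particular, $R$ is not constant on some connected set of its critical points.*

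*Proof.* See Appendix B. ∎

We can now prove our main result on SPL.

**Theorem 3.** *For all integers $r\ge2$ and $D\ge r+2$, there are a ridge regression problem on $\mathbb R^D$ and an SP-regularizer with $F\in C^r$ for which a non-increasing tolerance is safe if and only if $\sum_k\epsilon_k<\infty$.*

*Proof.* Summable tolerances are safe by [4] or by Proposition 5 below. For the converse, take $R$ and $\Omega$ from Theorem 2. After shrinking the $a_i$, rescaling the arguments of the $g_i$, and adding terms with $g_i=0$, we may assume that $\sum_ia_ia_i^{\top}=I$.

Let $\Omega$ lie in the ball $|w|\le\varrho$. On this ball, $t_i=a_i\cdot w$ belongs to $J=[-\varrho,\varrho]$. Choose $\eta\in(0,1]$ with $\eta|g_i''|\le1$ on $J$ for all $i$. For a large number $Y$, put
$$h_i(t)=\frac{\eta g_i'(t)-6t}{4Y},$$
so that $h_i'<0$ on $J$.

We use two samples for each $i$, namely
$$x_j=2^{j/2}a_i,\qquad y_j=(-1)^j2^{j/2}Y,\qquad j\in\{2i-1,2i\}.$$
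On the range of the $j$-th loss we prescribe the weights by
$$v^*\Big(2^j\big(t-(-1)^jY\big)^2\Big)=2^{-j}\big(1-(-1)^jh_i(t)\big),\qquad t\in J.$$
For either parity of $j$, this defines a $C^{r-1}$ function with negative derivative on an interval. If $Y$ is large, its arguments are within $10\%$ of $2^jY^2$ and its values are within $10\%$ of $2^{-j}$. The pieces therefore extend to one strictly decreasing $C^{r-1}$ function with $v^*(0)=1$ and an exponential tail. Formula (1) gives an SP-regularizer, and $F\in C^r$.

On the ball we have $w=\sum_it_ia_i$. Writing $h_i$ for $h_i(t_i)$, we get
$$\nabla G(w)=\sum_i\big[2t_i+2(1+h_i)(t_i+Y)+2(1-h_i)(t_i-Y)\big]a_i=\sum_i(6t_i+4Yh_i)\,a_i=\eta\nabla R(w).$$
So $G$ has a circuit with the same ends as $R$. The Hessian of the quadratic $U(\cdot|w)$ is
$$2I+\sum_i\big[2(1+h_i)+2(1-h_i)\big]a_ia_i^\top=6I,$$
and hence $\mathcal M(w)=w-\frac16\nabla G(w)$. The map $\nabla G$ is $1$-Lipschitz on the ball and vanishes at $A$. Together with (ii), this gives $\mathcal M(w)\in[A,w]$ for $w\in[A,B]$. Theorem 1 now applies. ∎

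In Theorem 3 the irregularity lies entirely in the SP-regularizer. If we put it in the penalty instead, we can keep a standard regularizer and save one dimension. With a Lipschitz gradient we can also drop the monotonicity of the tolerance.

**Theorem 4.** *Take the exponential regularizer and the losses $l_i(w)=(w_i-2)^2$, $1\le i\le D$.*

*(a) If $r\ge2$ and $D\ge r+1$, there is a strongly convex $\phi\in C^r$ for which a non-increasing tolerance is safe if and only if it is summable.*

*(b) If $D\ge3$, there is a strongly convex $\phi$ with Lipschitz gradient for which an arbitrary tolerance is safe if and only if it is summable.*

*Proof.* See Appendix C. ∎

Part (b) shows that no further error sequence can be admitted in Theorem 3 of [4]. The dimensions in both parts are optimal, by the following proposition. It adapts the classical argument of [7, 8] to SPL.

**Proposition 5.** *Every summable tolerance is safe. If the set of critical values of $G$ has empty interior, then every tolerance is safe. This is so in each of the following cases:*

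*(a) $\phi$, the $l_i$ and $F$ are $C^r$, and $D\le r$;*

*(b) $\phi$ and the $l_i$ are convex and $C^1$, and $D\le2$.*

*Proof.* See Appendix D. ∎

## 4 Conclusion

The summability condition in the convergence theory of SPL cannot be weakened. For $C^r$ problems with $r\ge2$, the results are as follows.

| Class of problems | $D\le r$ | $D=r+1$ | $D\ge r+2$ |
|---|---|---|---|
| Convex losses and penalty | $\epsilon_k\to0$ suffices | summability can be necessary | summability can be necessary |
| Ridge regression | $\epsilon_k\to0$ suffices | not settled here | summability can be necessary |

Necessity in this table refers to non-increasing tolerances and worst-case errors. Models in which every ingredient is $C^\infty$ need only $\epsilon_k\to0$. The definition of an SP-regularizer does not give this guarantee, even when combined with any fixed finite order of smoothness.

## Appendix A. Proof of Theorem 1

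Let $\mu$ be the strong convexity modulus of $\phi$. Then
$$\Delta(w|w^*)\le\frac{|\nabla U(w|w^*)|^2}{2\mu},\qquad|\mathcal M(w^*)-w^*|\le\frac{|\nabla G(w^*)|}{\mu}.\tag{2}$$
The weights lie in $[0,1]$, so $\nabla U(\cdot|w^*)$ is Lipschitz on $\Omega$ uniformly in $w^*$. It equals $\nabla G(w^*)$ at $w^*$ and vanishes at $\mathcal M(w^*)$. Hence there is a constant $c$ such that, for $w,w^*\in\Omega$,
$$\Delta(w|w^*)\le c\big(|w-w^*|^2+|\nabla G(w^*)|^2\big),\tag{3}$$
$$\Delta(w|w^*)\le c\,|w-\mathcal M(w^*)|^2\quad\text{if }\mathcal M(w^*)\in\Omega.\tag{4}$$
In particular, a run may rest at a critical point with zero error. Fix a tolerance as in the theorem.

**Lemma A.1.** *A run that is at $A$ at time $k_0$ can be continued within $\Omega$ so as to reach $B$.*

*Proof.* Suppose first that the tolerance is non-increasing. The sets
$$I_j=\{k>k_0:\ 2c\,4^{-j}\le\epsilon_k<2c\,4^{1-j}\},\qquad j\ge1,$$
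are consecutive finite blocks that cover all large $k$, and $\sum_j|I_j|4^{-j}=\infty$. We rest at $A$ until the first block begins.

Put $\delta=2^{-j}$. By (3), during $I_j$ the run can traverse any path in $\Omega\cap\{|\nabla G|\le\delta\}$ of length at most $|I_j|\delta$, using steps of length at most $\delta$. By (i), it can therefore pass from $\gamma(t)$ to $\gamma(t')$ whenever
$$0<t'-t\le |I_j|4^{-j}/K-2^{-j}.$$
Since $\mathcal T$ is dense, during $I_j$ we can either reach $t'=1$ or increase $t$ by at least $|I_j|4^{-j}/K-2^{1-j}$. If this number is not positive, we rest. These numbers have sum $+\infty$, so $B$ is reached.

In the Hölder case, let $\gamma$ be a critical curve from $A$ to $B$ with $|\gamma(t)-\gamma(t')|^2\le K|t-t'|$. By (3), step $k$ may advance the parameter by any amount up to $\epsilon_k/(cK)$. Again $B$ is reached. ∎

*Proof of Theorem 1.* Starting from $B$, define $w^k$ by moving from $\mathcal M(w^{k-1})$ towards $A$ by the distance $\sqrt{\epsilon_k/c}$, stopping at $A$ if it is closer. This is allowed by (4). The distance to $A$ drops by at least $\sqrt{\epsilon_k/c}$ at each step before arrival. Since $\sum_k\sqrt{\epsilon_k}=\infty$, the run reaches $A$.

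Alternate these descents with the ascents of Lemma A.1. The run visits both $A$ and $B$ infinitely often, so $G(w^k)$ does not converge.

Suppose that all its cluster points were critical. Then $\nabla G(w^k)\to0$ by compactness, and by (2) the steps of the descents tend to zero. Every point of $[A,B]$ is then a cluster point, and hence critical. This contradicts $G(B)>G(A)$. ∎

## Appendix B. Proof of Theorem 2

It is enough to treat $D=r+2$, since further coordinates can be ignored. Put $d=r+1\ge3$, choose an odd integer $q>65^r$, and put $b=65q$. Then $b$ is odd and $b^r<q^d$. We write
$$w=(w_0,\dots,w_{d-1},s)\in\mathbb R^{d+1},$$
with unit vectors $e_0,\dots,e_{d-1},e_s$. Congruences of indices are modulo $d$, and $\|t\|$ is the distance from $t$ to $2\pi\mathbb Z$. Implied constants may depend on $r$ and $q$.

The idea is to store the digits of a base-$q$ counter cyclically in $w_0,\dots,w_{d-1}$, at finer and finer scales, and to let $R$ read the counter. A carry exchanges $q$ units of one digit for one unit of the preceding digit, so it does not change the reading. With the help of the coordinate $s$, each carry becomes a segment of critical points. A cascade of carries from arbitrarily fine digits then raises the reading.

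### B.1 Trigonometric models

Fix an odd $C^\infty$ function $\psi$ with
$$\psi(t+\pi)=-\psi(t),\qquad|\psi'|\le1,\qquad\psi(t)=t\ \text{ for }|t|\le1.$$
A mollified triangle wave has these properties. A **model** is a function of $X=(x,y,s,x')\in\mathbb R^4$ of the form
$$T(X)=\alpha\cdot X+\sum_ac_a\sin(a\cdot X),$$
with finitely many **frequencies** $a\in\mathbb Z^4$. Let $\widetilde T$ be the function obtained by replacing $\sin$ with $\psi$ in this expansion. Since $\psi$ is odd, the map $T\mapsto\widetilde T$ is well defined and linear.

**Lemma B.1.** *Let $T$ be a model and let $\omega\in\mathbb Z^4$.*

*(a) If $\nabla T(0)=0$ and $\|a\cdot X\|\le1$ for every frequency $a$, then $\nabla\widetilde T(X)=0$.*

*(b) If $\nabla T=0$ on $\mathbb R\omega$, then $\nabla\widetilde T=0$ on $\mathbb R\omega+2\pi\mathbb Z^4$.*

*(c) Let $T=(1-\varepsilon\cos(\omega\cdot X))\,S$, where $\varepsilon=\pm1$ and $S$ is an odd trigonometric polynomial. Then $\nabla\widetilde T(X)=0$ whenever $\cos(\omega\cdot X)=\varepsilon$.*

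*Proof.* We have $\nabla\widetilde T(X)=\alpha+\sum_ac_a\psi'(a\cdot X)\,a$. In case (a) this equals $\nabla T(0)$.

For (b), group the frequencies by $k=|a\cdot\omega|$, counting $\alpha$ with $k=0$. Then
$$\nabla T(t\omega)=\sum_{k\ge0}\nu_k\cos kt,\qquad\nabla\widetilde T(t\omega)=\sum_{k\ge0}\nu_k\psi'(kt),$$
with the same vectors $\nu_k$. The hypothesis forces all $\nu_k=0$, and $\nabla\widetilde T$ is periodic.

For (c), by linearity we may take $S=\sin(a\cdot X)$. Then
$$\widetilde T=\psi(a\cdot X)-\tfrac\varepsilon2\psi((a+\omega)\cdot X)-\tfrac\varepsilon2\psi((a-\omega)\cdot X).$$
When $\cos(\omega\cdot X)=\varepsilon$ we have $\psi'((a\pm\omega)\cdot X)=\varepsilon\psi'(a\cdot X)$, and the three gradients cancel. ∎

For $n\ge0$ define the models
$$P_n(x,s)=x-\sin x-\tfrac16\sin x\,(1-\cos x)\cdot\begin{cases}1+\cos s,&n\equiv1,\\2,&n\not\equiv1,\end{cases}$$
$$T_n(x,y,s)=P_n(x,s)+q^{-1}P_{n+1}(y,s).$$
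The cubic terms of $P_n$ cancel, so $P_n$ and $T_n$ are $O(|X|^5)$ at the origin. Put
$$\Pi(X)=(1-\cos x)\,\big(1-\cos(s-x')\big)\,\big(1+\cos(y+qs)\big).$$

**Lemma B.2.** *There is an odd trigonometric polynomial $S_n$, depending only on $n$ modulo $d$, such that $C_n=\Pi S_n$ satisfies*
$$\nabla(T_n+C_n)=0\quad\text{on the line }L(t)=(t,-qt,t,0).$$
*The frequencies of $C_n$ are at most $2$ in absolute value in each of $x,y,x'$, and at most $4q$ in $s$.*

*Proof.* The linear part $x+y/q$ of $T_n$ vanishes on $L$. So $h=T_n\circ L$ is an odd trigonometric polynomial, and $h=O(t^5)$. The functions $h_x=(\partial_xT_n)\circ L$ and $h_y=(\partial_yT_n)\circ L$ are even trigonometric polynomials, and both are $O(t^4)$. All three have degree at most $2q+1$.

Write $\chi=1-\cos t$, so that $\Pi\circ L=2\chi^2$. For $t\notin2\pi\mathbb Z$, the value of $Z=-T_n/\Pi$ at $L(t)$ and its partial derivatives in $x,y,x'$ there are
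$$Z_0=-\frac{h}{2\chi^2},\qquad Z_1=-\frac{h_x}{2\chi^2}+\frac{h\sin t}{2\chi^3},\qquad Z_2=-\frac{h_y}{2\chi^2},\qquad Z_3=-\frac{h\sin t}{2\chi^3}.$$
A trigonometric polynomial that is $O(t^{2k})$ is divisible by $\chi^k$, because $\chi=-(e^{it}-1)^2/(2e^{it})$. So these four functions are trigonometric polynomials of degree at most $2q-1$. The first is odd and the others are even. Set
$$S_n=Z_0(s)+Z_1(s)\sin(x-s)+Z_2(s)\sin(y+qs)+Z_3(s)\sin x'.$$
Along $L$, the functions $S_n$ and $Z$ have the same values and the same derivatives in $x,y,x'$. Their gradients therefore agree there. Thus $T_n+C_n=\Pi\,(S_n-Z)$ has zero gradient at $L(t)$ for $t\notin2\pi\mathbb Z$, and by continuity for all $t$. The frequency bounds follow from the formulas for $\Pi$ and $S_n$. ∎

### B.2 The function

For $n=jd+i$ with $0\le i<d$, put $j(n)=j$ and
$$\xi_n=b^jw_i,\qquad\xi'_n=b^jw_{i-1},\qquad s_n=b^js,\qquad X_n=(\xi_n,\xi_{n+1},s_n,\xi_n'),$$
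where $w_{-1}$ means $w_{d-1}$. Define
$$\mathcal P_n=q^{-n}\widetilde P_n(\xi_n,s_n),\qquad\mathcal C_n=q^{-n}\widetilde C_n(X_n),\qquad R=\sum_{n\ge0}(\mathcal P_n+\mathcal C_n).$$
We have $X_{n+d}=bX_n$. So $R$ is a linear function plus a finite linear combination of functions $\Psi(a\cdot w)$, where
$$\Psi(t)=\sum_{j\ge0}q^{-jd}\psi(b^jt).$$
Since $b^r<q^d$, the function $\Psi$ is $C^r$. Thus $R$ is a finite sum of $C^r$ ridge functions.

We have $s_{n+1}=s_n$ unless $n+1\equiv0$, and in that case $P_{n+1}$ does not depend on $s$. Therefore
$$\mathcal P_n+\mathcal P_{n+1}+\mathcal C_n=q^{-n}(\widetilde T_n+\widetilde C_n)(X_n).\tag{5}$$
Call the index $n$ **idle** at $w$ if $\xi_n\in2\pi\mathbb Z$. By Lemma B.1(c) and $\psi'(0)=1$, an idle index has $\nabla\mathcal P_n=\nabla\mathcal C_n=0$.

Put $\beta=b^{-1/d}$ and $\kappa=1/(q\beta)$. Both lie in $(0,1)$, and $|\nabla\mathcal P_n|+|\nabla\mathcal C_n|=O(\kappa^n)$ uniformly in $w$. For $n=jd+i$, let
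$$u_n=2\pi b^{-j}e_i,\qquad z_n=2\pi b^{-j}e_s.$$
These vectors have length $O(\beta^n)$. For $m\ge1$, let $W_m$ be the set of finite sums
$$\sum_kc_ku_k-\tau z_m,\qquad|c_k|\le q,\quad0\le\tau\le1,\quad c_k\in\mathbb Z\ \text{ for }k<m.$$
The sets $W_m$ lie in a common ball. On $W_m$ we have $\|\xi_n\|\le2\pi q/(b-1)$ for $n<m$, and $|s_n|\le2\pi/b$ for $j(n)<j(m)$. Also, $\xi_n'$ is one of the $\xi_k$ with $j(k)=j(n)$, and
$$6\cdot\frac{2\pi q}{b-1}+4q\cdot\frac{2\pi}{b}\le\frac{20\pi}{64}<1.$$
Lemma B.1(a) now shows that on $W_m$,
$$\begin{aligned}\nabla\mathcal P_n&=0&&\text{if }j(n)<j(m),\ \text{ or if }n<m\text{ and }n\equiv0,\\ \nabla\mathcal C_n&=0&&\text{if }j(n)<j(m)\text{ and }n\le m-2.\end{aligned}\tag{6}$$
In particular, all terms with $n\le m-d$ have zero gradient. So there is a constant $K_1$ with
$$|\nabla R|\le K_1\kappa^m\quad\text{on }W_m.\tag{7}$$

**Lemma B.3.** *Let $m\ge1$ and $p=\sum_{k\le m}p_ku_k$, with integers $|p_k|\le q$ and $p_m\le0$. Then $\nabla R=0$ on the two segments*
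$$[\,p,\ p-z_m\,]\qquad\text{and}\qquad[\,p-z_m,\ p+u_m-qu_{m+1}\,].$$

*Proof.* Both segments lie in $W_m$. Since $d\ge3$, the index $m-1$ is idle on both. Together with (6), this shows that all terms with $j(n)<j(m)$ have zero gradient. On the first segment all remaining indices are idle.

The second segment consists of the points
$$w=p-z_m+\frac t{2\pi}(u_m-qu_{m+1}+z_m),\qquad0\le t\le2\pi,$$
and there $X_m\in L(t)+2\pi\mathbb Z^4$. Consider an index $n$ with $j(n)\ge j(m)$.

- If $n\not\equiv m,m+1$, then $n$ is idle.
- If $n\equiv m+1$, then $s_n-\xi_n'=b^{j(n)-j(m)}(s_m-\xi_m)\in2\pi\mathbb Z$. So $\nabla\mathcal C_n=0$, by Lemma B.1(c) applied to the second factor of $\Pi$.
- If $n\equiv m+1$ and $n<m$, then necessarily $n=m+1-d\equiv0$. So $\nabla\mathcal P_n=0$ by (6).

The terms that remain form the triples $\mathcal P_n+\mathcal P_{n+1}+\mathcal C_n$ with $n=m+id$, $i\ge0$. For these, $X_n=b^iX_m\in L(b^it)+2\pi\mathbb Z^4$. Each triple has zero gradient by (5), Lemma B.2 and Lemma B.1(b). ∎

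### B.3 The circuit

We define polygonal paths $\Gamma_m$ from $0$ to $u_1$. The path $\Gamma_m$ has $q^{m-1}$ distinguished edges of the form $[p,p+u_m]$, called its **chords**. Let $\Gamma_1$ be the single chord $[0,u_1]$. To obtain $\Gamma_{m+1}$, replace each chord $[p,p+u_m]$ by the two segments of Lemma B.3, followed by the $q$ new chords
$$[\,p+u_m-iu_{m+1},\ p+u_m-(i-1)u_{m+1}\,],\qquad i=q,\dots,1.$$
By induction, the starting point of each chord satisfies the hypothesis of Lemma B.3. So the chords of $\Gamma_m$ lie in $W_m$, and its other edges consist of critical points. By (7), $|\nabla R|\le K_1\kappa^m$ on all of $\Gamma_m$.

Put $\gamma(0)=0$, and let $\gamma(i/q^{m-1})$ be the end point of the $i$-th chord of $\Gamma_m$. This is consistent as $m$ varies, and it defines $\gamma$ on a dense set $\mathcal T$. Each $\gamma(t)$ lies in every $W_m$, so it is critical by (7).

*Condition (i).* Given $\delta\in(0,1]$, let $m\ge1$ be the least integer with $K_1\kappa^m\le\delta$. Then $\kappa^{-m}=O(1/\delta)$. For $t>0$ in $\mathcal T$, the point $\gamma(t)$ has the same coefficients $c_k$, $k<m$, as the end point of chord number $\lceil tq^{m-1}\rceil$ of $\Gamma_m$. The segment between these two points therefore lies in $W_m$, and its length is bounded.

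Join $\gamma(t)$ to $\gamma(t')$ using these segments and the part of $\Gamma_m$ between them. On this path $|\nabla R|\le\delta$. For each $k\le m$, the part of $\Gamma_m$ that is used involves at most $2+(t'-t)q^{k-1}$ chords of $\Gamma_k$. Each of them contributes length $O(\beta^k)$, through its two critical segments if $k<m$ and through itself if $k=m$. The total length is therefore
$$O\Big(1+\sum_{k\le m}\beta^k+(t'-t)\sum_{k\le m}\kappa^{-k}\Big)=O\Big(1+\frac{t'-t}{\delta}\Big).$$

Now put $A=\pi e_s$ and $B=u_1+\pi e_s$. Every index is idle on $[0,A]$ and on $[u_1,B]$. So we may redefine $\gamma(0)=A$ and $\gamma(1)=B$, and (i) holds with $\Omega$ a large ball.

*Condition (ii).* The segment $[A,B]$ consists of the points $te_1+\pi e_s$, $0\le t\le2\pi$. There every $n\not\equiv1$ is idle. For $n=jd+1$ we have $\xi_{n+1}=0$, and both $s_n$ and $qs_n$ are odd multiples of $\pi$. Apply Lemma B.1(c) to the third factor of $\Pi$ and to the factor $1+\cos s$ in $P_n$. Only the part $x-\sin x$ of $P_n$ contributes, and
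$$\nabla R(te_1+\pi e_s)=\sum_{j\ge0}q^{-jd-1}b^j\big(1-\psi'(b^jt)\big)\,e_1.$$
The coefficient of $e_1$ is non-negative, and it is positive at $t=\pi$. This proves (ii) and completes the proof of Theorem 2. ∎

## Appendix C. Proof of Theorem 4

Summable tolerances are safe by Proposition 5, so it remains to construct problems to which Theorem 1 applies. Put $\sigma=r+\frac12$ in case (a) and $\sigma=2$ in case (b). In both cases $1<\sigma<D$. Let $k$ be the integer with $k<\sigma\le k+1$. We use two classical results.

- **Assouad's arcs** [15, Section 4]. If $1<\sigma<D$, there is a curve $\gamma_0:[0,1]\to\mathbb R^D$ such that $|\gamma_0(t)-\gamma_0(t')|^\sigma$ lies between two positive constant multiples of $|t-t'|$.
- **Whitney extension** [16, Chapter VI, Theorem 4]. Let $\Sigma\subset\mathbb R^D$ be compact, and let $h:\Sigma\to\mathbb R$ satisfy $|h(p)-h(p')|=O(|p-p'|^\sigma)$. Then $h$ has a $C^k$ extension $H$ whose $k$-th derivatives are $(\sigma-k)$-Hölder and whose derivatives of orders $1,\dots,k$ vanish on $\Sigma$.

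*The circuit.* Restrict $\gamma_0$ to the subarc between two points that realize its diameter, and reparametrize affinely. After a similarity, $\gamma_0(0)=-e_1$, $\gamma_0(1)=e_1$, and the arc has diameter $2$. It then lies in $\{|w_1|\le1,\ |w_2|\le2\}$. Attach the two polygonal legs
$$\pm e_1\ \to\ \pm2e_1\ \to\ \pm2e_1+4e_2.$$
This gives an arc $\Sigma$ from $A=-2e_1+4e_2$ to $B=2e_1+4e_2$.

Let $h(\gamma_0(t))=t$, let $h=0$ on the left leg, and let $h=1$ on the right leg. If $p$ is on the right leg and $p'$ is on $\gamma_0$, then $|p-p'|\ge\frac12|e_1-p'|$. The left leg is symmetric, and the legs are at distance $2$ from each other. So $h$ satisfies the hypothesis of the extension theorem.

Take a smooth non-decreasing function $\vartheta$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$, and set
$$R=(1-\vartheta(w_2))\,H+\vartheta(w_2)\,\vartheta(w_1+\tfrac52).$$
Near $[A,B]$ we have $R=\vartheta(w_1+\frac52)$, which gives (ii). On $\Sigma$, the functions $R$ and $H$ have the same derivatives up to order $k$. Hence $|\nabla R(w)|=O(\operatorname{dist}(w,\Sigma)^{\sigma-1})$ on bounded sets.

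Parametrize $\Sigma$ by a $\frac1\sigma$-Hölder curve $\gamma$ on $[0,1]$. For $0<\tau\le1$, join $\gamma(t)$ to $\gamma(t')$ by an inscribed polygon with $\lceil(t'-t)/\tau\rceil$ equal parameter steps. Its edges have length $O(\tau^{1/\sigma})$, and $|\nabla R|=O(\tau^{1-1/\sigma})$ on them. Choosing $\tau^{1-1/\sigma}$ to be a small constant multiple of $\delta$ gives (i). In case (b), $\gamma$ is a $\frac12$-Hölder curve of critical points.

*The SPL problem.* Rescale so that the circuit lies in $\Omega=[-\frac12,\frac12]^D$. Multiply $R$ by a smooth compactly supported function that equals $1$ near $\Omega$.

For the exponential regularizer, $F(l_i(w))=\rho(w_i)$ with $\rho(t)=1-e^{-(t-2)^2}$, and $\rho''<0$ on $[-1,1]$. Choose a smooth function $\theta$ with $\theta=-\rho$ on $[-1,1]$ and with $\theta''$ bounded between positive constants. For small $\eta>0$, the penalty
$$\phi(w)=\sum_i\theta(w_i)+\eta R(w)$$
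is strongly convex and has the required smoothness. Moreover $G=\eta R$ on $[-1,1]^D$.

Let $w^*\in[A,B]$. Up to a constant, $U(w|w^*)=\eta R(w)+\sum_i\theta_i(w_i)$, where
$$\theta_i(t)=\theta(t)+v^*(l_i(w^*))\,(t-2)^2$$
is convex and $\theta_i'(w_i^*)=0$. On $[A,w^*]$, all partial derivatives of $U(\cdot|w^*)$ except the first therefore vanish. The first is non-positive at $A$ and non-negative at $w^*$. So $\mathcal M(w^*)\in[A,w^*]$, and Theorem 1 applies. ∎

## Appendix D. Proof of Proposition 5

The summable case is Theorem 3 of [4]. We include it because the proof there identifies the value of an lsc function at a limit point with the lower limit of its values. For SPL the required convergence of values is supplied by the first step below.

Let $\{w^k\}$ be a run, and fix $\hat w$ with $\phi(\hat w)<\infty$. Comparing $w^k$ with $\hat w$ in the $k$-th subproblem gives $\phi(w^k)\le\phi(\hat w)+\sum_il_i(\hat w)+\epsilon_k$. So the run is bounded, and $\phi$ is finite at its cluster points. If $w^{k_j}\to\bar w$, comparison with $\bar w$ gives
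$$\phi(w^{k_j})\le\phi(\bar w)+\sum_i|l_i(\bar w)-l_i(w^{k_j})|+\epsilon_{k_j}.$$
Since $\phi$ is lsc, it follows that $G(w^{k_j})\to G(\bar w)$.

Suppose that $\bar w$ is not critical. We have $\partial U(\bar w|\bar w)=\partial G(\bar w)$, so by Fermat's rule some $w'$ satisfies $U(w'|\bar w)<G(\bar w)$. Also $G(w^{k_j+1})\le U(w'|w^{k_j})+\epsilon_{k_j+1}$, and $U(w'|\cdot)$ is continuous. Hence
$$\limsup_jG(w^{k_j+1})<G(\bar w).\tag{8}$$
Thus all cluster points are critical as soon as $G(w^k)$ converges.

The function $G$ is bounded below, and $G(w^{k+1})\le G(w^k)+\epsilon_{k+1}$. So the values converge if the tolerance is summable.

Suppose instead that the critical values have empty interior and that the bounded sequence $G(w^k)$, $k\ge1$, does not converge. Choose a number $c$ that is not a critical value and lies strictly between its lower and upper limits. Then $G(w^k)\le c<G(w^{k+1})$ for infinitely many $k$. Along these indices both values tend to $c$, because $\epsilon_k\to0$. A cluster point $\bar w$ of these iterates has $G(\bar w)=c$, so it is not critical. This contradicts (8).

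In case (a), $G\in C^D(\mathbb R^D)$, and its critical values have measure zero by Morse's theorem [17]. This also covers case (b) when $D=1$.

For case (b) with $D=2$, note that $l\mapsto l-F(l)$ is convex and non-decreasing. Hence
$$G=\Big(\phi+\sum_il_i\Big)-\sum_i\big(l_i-F\circ l_i\big)$$
is a $C^1$ difference of convex functions on $\mathbb R^2$. By the theorem of Landis, proved in full by Pavlica and Zajíček [18], the critical values of such a function have measure zero. ∎
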